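# On the Optimal Rates of Convergence for Fitting a Curve with Normal Errors in Both Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations of $Y=X+\varepsilon$ and $Z=m_\theta(X)+\xi$. The errors are independent and normal with known variances, and $X$ has an unknown smooth density, bounded away from zero, on a compact interval. Let $m_\theta=\sum\theta_ig_i$ with known, linearly independent, analytic $g_i$, and let $\theta$ range over a compact neighborhood of $0$. If the $g_i$ are algebraic, the minimax rate for $\theta$ is $n^{-1/(2\nu)+o(1)}$, where $\nu$ is the number of branches of $(g_i)$ in the complex plane. If there are infinitely many branches, no power of $n$ is attainable.

Now let the interval lie in $(0,\infty)$, and put $\Psi_n=\log n\,\{\log\log\log n/(2\log\log n)\}^{1/2}$. For linear regression on $\log X$, the minimax rate is $\exp\{-(1+o(1))\Psi_n\}$. For the power law $ax^b$, with $(a,b)$ in a compact rectangle of the positive quadrant, it is $\exp\{-(\sqrt{h_*}+o(1))\Psi_n\}$, where $h_*$ is the least value of $\max(p,q)$ over the fractions $p/q$ allowed for $b$. One minimum distance method attains all these rates. At a fixed exponent it converges at rate $n^{-1/2}$ if $b$ is rational, and at least at rate $n^{-1/2+o(1)}$ if $b$ is not a Liouville number.

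*KEY WORDS:* Deconvolution; Errors in variables; Optimal rates of convergence; Minimax risk; Analytic continuation; Diophantine approximation.

**Abbreviated title**: Optimal rates of curve fitting

## 1. Introduction

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be independent copies of

$$Y=X+\varepsilon,\qquad Z=m_\theta(X)+\xi, \tag{1.1}$$

where $X,\varepsilon,\xi$ are independent, $\varepsilon\sim N(0,\sigma^2)$, $\xi\sim N(0,\tau^2)$, and $\sigma,\tau>0$ are known. The regression function is known up to a parameter $\theta$ in a compact set $\Theta$. The variable $X$ takes values in a compact interval $I$, and its unknown density belongs to

$$\mathcal F=\Big\{f:\ \int_If=1,\quad f\ge c_0,\quad \|f\|_{C^s}:=\max_{i\le s}\sup_I|f^{(i)}|\le B\Big\}. \tag{1.2}$$

Here $0<c_0<1/|I|<B$, and $s\ge0$ is any fixed integer. We ask for the order of the minimax risk

$$R_n=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,f\in\mathcal F}\mathbb E|\hat\theta-\theta|. \tag{1.3}$$

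Carroll and Hall (1988) and Fan (1988) showed that normal errors allow only logarithmic rates for a density of finite smoothness. Fan named regression and generalized linear models as applications of the theory, and Fan and Truong (1993) obtained logarithmic rates for a nonparametric regression function. Some parameters escape this difficulty. Root-$n$ estimators exist for straight lines (Bickel and Ritov, 1987) and for canonical generalized linear models (Stefanski and Carroll, 1987).

For general curves, Taupin (2001) and Butucea and Taupin (2008) gave upper bounds. These are of order $n^{-1/2}$ for special functions, such as polynomials and exponentials, and are slower in general. Butucea and Taupin named as the main open question whether root-$n$ estimation is possible for all regression functions and errors. Chen, Gu and Kwon (2025) ruled out polynomial rates for the population regression coefficient on a *nonanalytic* function of $X$. We know of no published lower bound slower than $n^{-1/2}$ for a correctly specified parametric analytic curve in (1.1).

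We will find the optimal rates for three families.

* **(L) Linear families.** Here $m_\theta=\sum_{i=1}^J\theta_ig_i$, and $\Theta$ contains a neighborhood of $0$. The $g_i$ are linearly independent, holomorphic near $I$, and real on $I$.
* **(Log) The logarithm.** This is the case $m_\theta(x)=\theta_1+\theta_2\log x$ of (L), with $I\subset(0,\infty)$.
* **(P) The power law.** Here $m_\theta(x)=ax^b$, $I\subset(0,\infty)$, and $\theta=(a,b)\in[a_0,a_1]\times[b_0,b_1]$, where $0<a_0\le a_1$ and $0<b_0<b_1$.

In (L), a *branch* of $g=(g_1,\dots,g_J)$ at $x_0\in I$ is a germ obtained by continuing $g$ analytically along a closed path in $\mathbb C$. Let $\nu\le\infty$ be the supremum over $x_0$ of the number of branches. In (P), the *height* of a positive reduced fraction is $h(p/q)=\max(p,q)$, and $h_*$ is the least height of a fraction in $[b_0,b_1]$. Put

$$\Psi(L)=L\Big(\frac{\log\log L}{2\log L}\Big)^{1/2},\qquad \Psi_n=\Psi(\log n).$$

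Our results are as follows.

| Family | Minimax risk $R_n$ |
|---|---|
| (L) with algebraic $g$ | $n^{-1/(2\nu)+o(1)}$ |
| (L) with $\nu=\infty$ | slower than every power of $n$ |
| (Log) | $\exp\{-(1+o(1))\Psi_n\}$ |
| (P) | $\exp\{-(\sqrt{h_*}+o(1))\Psi_n\}$ |

Thus the question of Butucea and Taupin has a negative answer in the minimax sense, already for regression on $\sqrt X$. All these curves are analytic on $I$, and all are root-$n$ estimable when $X$ is observed. Their rates differ because of their behavior away from the real line.

Section 2 gives the estimator and its rates. Section 3 gives the lower bounds, together with a heuristic explanation. Section 4 contains some comments, and Section 5 the proofs.

## 2. Minimum distance estimators

For a probability measure $F$ on $I$, let $M(\theta,F)$ be the array of moments

$$M_{jk}(\theta,F)=\int x^jm_\theta(x)^k\,dF(x),\qquad j,k\ge0 .$$

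Let $\mathrm{He}_j$ be the monic Hermite polynomials of the standard normal law. An unbiased estimator of $M_{jk}$ is

$$\hat M_{jk}=\frac1n\sum_{i=1}^n\sigma^j\tau^k\,\mathrm{He}_j(Y_i/\sigma)\,\mathrm{He}_k(Z_i/\tau). \tag{2.1}$$

With $A=2\max(\sigma+\sup_I|x|,\ \tau+\sup_{\Theta\times I}|m_\theta|)$, define

$$d(M,M')=\sum_{j,k\ge0}\frac{|M_{jk}-M'_{jk}|}{A^{j+k}\sqrt{j!\,k!}} . \tag{2.2}$$

Let $(\hat\theta,\hat F)$ be a measurable minimizer of $d(\hat M,M(\theta,F))$ over $\theta\in\Theta$ and all probability measures $F$ on $I$. It exists by compactness, and it requires no bandwidth. Wu and Yang (2020) use a similar projection of Hermite moments for normal mixtures.

For linear families we impose the following condition.

**(A)** Each $g_i$ satisfies a nontrivial polynomial equation whose coefficients are entire functions of order less than 2.

This holds for algebraic functions, for $e^x$ and $\cos x$, and for algebraic combinations of these. It implies $\nu<\infty$.

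**Theorem 1**: In family (L), under condition (A),

$$\sup_{\Theta\times\mathcal F}\mathbb E|\hat\theta-\theta|=O(n^{-1/(2\nu)}).$$

**Theorem 2**: Put $h=1$ in family (Log) and $h=h_*$ in family (P). Then

$$\sup_{\Theta\times\mathcal F}\mathbb E|\hat\theta-\theta|\le\exp\{-(\sqrt h+o(1))\Psi_n\}.$$

At most fixed exponents the same estimator does far better. For $b>0$ let

$$\gamma(b)=\limsup_{r\to b,\ r\in\mathbb Q\setminus\{b\}}\ \frac{\log\log(1/|b-r|)}{h(r)\log h(r)}. \tag{2.3}$$

**Theorem 3**: Fix $\theta=(a,b)$ in family (P). If $b$ is rational, then $\sup_{\mathcal F}\mathbb E|\hat\theta-\theta|=O(n^{-1/2})$. If $\gamma(b)<\infty$, then

$$\sup_{\mathcal F}\mathbb E|\hat\theta-\theta|\le n^{-1/(2+2\sqrt{\gamma(b)})+o(1)}.$$

**Remark 1**: We have $\gamma(b)=0$ unless $b$ is a Liouville number. So the bound is $n^{-1/2+o(1)}$ for every algebraic $b$ and for almost every $b$. The upper bounds do not use the smoothness of $f$.

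## 3. Lower bounds

We use the $\chi^2$ form of the modulus of Donoho and Liu (1991), as in Fan (1988). Let $p_{\theta,f}$ be the density of $(Y,Z)$, let $\chi^2(p,p')=\int(p-p')^2/p$, and define

$$\Omega_n(\theta)=\sup\{|\theta'-\theta|:\ \theta'\in\Theta,\ f,f'\in\mathcal F,\ \chi^2(p_{\theta,f},p_{\theta',f'})\le1/n\}. \tag{3.1}$$

For a pair in (3.1), the $\chi^2$ divergence between the laws of the samples is at most $e-1$. Every estimator therefore has risk at least $c|\theta'-\theta|$ at one member of the pair, with $c>0$ absolute (Tsybakov, 2009, Theorem 2.2). In particular, $R_n\ge c\sup_\theta\Omega_n(\theta)$.

Here is a heuristic reason why branches matter. The sample determines $M_{jk}$ with an error of about $(j!\,k!/n)^{1/2}$. Hence only about $\log n/\log\log n$ powers of $x$ are visible. If $m_\theta$ has a small amplitude $\eta$, its $k$th power is visible only when $\eta^k>n^{-1/2}$.

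To separate a change in $\theta$ from a change in $f$, we need a visible polynomial $Q(x,y)$ that nearly vanishes on the graph of $m_\theta$. By analytic continuation, $Q$ nearly vanishes on every branch, so its degree in $y$ must be at least $\nu$. No such polynomial is visible once $\eta<n^{-1/(2\nu)}$.

**Theorem 4**: In family (L), for every positive integer $l\le\nu$ there is a constant $C$ such that, for large $n$,

$$R_n\ge n^{-1/(2l)}\exp(-C\log n/\log\log n).$$

The same bound holds for estimating any single coordinate of $\theta$. Condition (A) is not needed.

**Remark 2**: Let $I\subset(0,\infty)$, and let $p/q\ne0$ be a known reduced fraction. By Theorems 1 and 4, the optimal rate for $\theta_1+\theta_2x^{p/q}$ is $n^{-1/(2q)+o(1)}$. It is $n^{-1/4+o(1)}$ for a square root and $n^{-1/8+o(1)}$ for a three-quarter power. Regression on $\arctan x$, or on a known irrational power, has no polynomial minimax rate.

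In (P) the curve is never close to being flat. However, $x^{p/q+\eta}=x^{p/q}(1+\eta\log x+\cdots)$ is a small perturbation of an algebraic curve, and the perturbation has infinitely many branches. The same difficulty therefore appears near every rational exponent.

**Theorem 5**: Put $h=1$ in family (Log) and $h=h_*$ in family (P). Then

$$R_n\ge\exp\{-(\sqrt h+o(1))\Psi_n\}.$$

In (P) this holds for estimating $b$, even when $a$ is known.

**Theorem 6**: Fix $\theta=(a,b)$ in family (P), with $b_0<b<b_1$. Then

(i) $\Omega_n(\theta)=O(n^{-1/2})$ if and only if $b$ is rational;

(ii) $\Omega_n(\theta)=O(n^{-\kappa})$ for some $\kappa>0$ if and only if $\gamma(b)<\infty$.

## 4. Discussion

Fan (1988) proposed separating the difficulty of a functional without errors from the added difficulty of deconvolving it. In our families the first part is always $n^{-1/2}$. The second depends on the Riemann surface of the curve. The branches behave much like hidden components of a finite mixture, and estimation is hardest when they nearly coincide; compare Heinrich and Kahn (2018). Although $\theta$ is a nonlinear functional of the distribution, the two-point modulus is attainable, to the accuracy of Theorems 1 and 2.

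The least favorable parameters in Theorems 4 and 5 move with $n$. These theorems limit uniform accuracy, and Theorem 3 shows that accuracy at a fixed parameter can be much better. The $o(1)$ terms may decay very slowly, so $\Psi_n$ should not be used as a numerical approximation.

The lower bounds remain valid in any larger model, including one in which the law of $\xi$ is unknown. The upper bounds use both error laws. For finitely many branches without condition (A), we have only the lower bound. We have not studied the cost of computing $\hat\theta$.

## 5. Proofs

The positive constants $C,c$ depend only on the fixed features of the model and may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(I)$ and $f_0=1/|I|$. For positive integers $K,\mu$, let

$$\mathcal T(K,\mu)=\{(j,k)\in\mathbb Z_{\ge0}^2:\ j/K+k/\mu\le1\}.$$

Its cardinality $S$ satisfies $K\mu/2\le S\le(K/2+1)(\mu+1)$.

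The first lemma is a standard Hermite calculation; compare Cai and Low (2011).

**Lemma 5.1**: We have $\mathbb E\,d(\hat M,M(\theta,f))\le4n^{-1/2}$. If two members of the model have moment arrays $M,M'$ and divergence $\chi^2$, then

$$\frac14\,d(M,M')\le\chi\le C_1\sum_{j,k}\frac{C_1^{j+k}|M_{jk}-M'_{jk}|}{\sqrt{j!\,k!}}. \tag{5.1}$$

**Proof**: Let $w$ be standard normal. From $\mathrm{He}_j(w+x)=\sum_i\binom ji x^{j-i}\mathrm{He}_i(w)$ we get

$$\mathbb E\,\mathrm{He}_j(w+x)=x^j,\qquad \mathbb E\,\mathrm{He}_j(w+x)^2\le j!\,(1+|x|)^{2j}.$$

So each summand of (2.1) has root mean square at most $(A/2)^{j+k}\sqrt{j!k!}$. This gives the first assertion and, by the Cauchy–Schwarz inequality, the left side of (5.1).

With $\varphi$ the standard normal density, $(Y/\sigma,Z/\tau)$ has density

$$\varphi(w_1)\varphi(w_2)\sum_{j,k}\frac{M_{jk}}{\sigma^j\tau^k}\,\frac{\mathrm{He}_j(w_1)\mathrm{He}_k(w_2)}{j!\,k!}.$$

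Since $X$ and $m_\theta(X)$ are bounded, this density is at least $c\varphi(w_1)\varphi(w_2)e^{-C|w_1|-C|w_2|}$. Completing the square shows that $\int\mathrm{He}_j^2\,\varphi\,e^{C|w|}dw\le C^{j+1}j!$. Minkowski's inequality gives the right side of (5.1). ∎

By the triangle inequality,

$$\hat d:=d\big(M(\hat\theta,\hat F),M(\theta,f)\big)\quad\text{satisfies}\quad\mathbb E\,\hat d\le8n^{-1/2}. \tag{5.2}$$

It therefore suffices to bound $|\theta'-\theta|$ in terms of $d=d(M(\theta,f),M(\theta',F'))$, for $f\in\mathcal F$ and arbitrary $F'$.

### Proof of Theorem 1

We show that $|\theta'-\theta|^\nu\le Cd$. The theorem then follows from (5.2) and Jensen's inequality.

Let $w_0$ be the product of the leading coefficients in (A). Each $w_0g_i$ solves a monic equation with entire coefficients of order less than 2. Consequently $g$ continues along every path avoiding a discrete set $\Sigma$, and every branch satisfies

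$$|w_0(z)g_i(z)|\le\exp\{C(1+|z|)^\varrho\}\quad\text{for some }\varrho<2. \tag{5.3}$$

Fix $x_0\notin\Sigma$ in the interior of $I$. There are exactly $\nu$ branches at $x_0$. Let $\mathcal V$ be the complex span of their components. Continuation along loops defines a finite group $\mathcal G$ of linear maps of $\mathcal V$, in which the stabilizer of $g$ has index $\nu$. Give $\mathcal V$ a $\mathcal G$-invariant norm.

Each $v\in\mathcal V$ continues to a thin open rectangle just above $I$. The product $w_0v$ extends continuously to $I$, because it is a linear combination of roots of monic equations. Thus $v\mapsto w_0v$ is a continuous linear map from $\mathcal V$ into $C(I)$.

Suppose the claim fails. Then there are pairs $(\theta_n,f_n)$ and $(\theta_n',F_n')$ with $\delta_n=|\theta_n'-\theta_n|>0$ and $d_n/\delta_n^\nu\to0$. Write $m_n,m_n'$ for their regression functions. We pass to subsequences freely.

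Since $d_n\to0$, the laws $f_n\,dx$ and $F_n'$ have a common weak limit $F\ge c_0\,dx$. Also $(m_n'-m_n)/\delta_n\to v_*\ne0$ in $\mathcal V$. For each $\pi\in\mathcal G$, we may assume that $\|\pi m_n-m_n\|/\delta_n$ either is bounded or tends to infinity. The elements of the first kind form a subgroup $\mathcal H$ containing the stabilizer of $g$, so its index is at most $\nu$.

Let $\bar m_n$ be the average of $\pi m_n$ over $\pi\in\mathcal H$, and put

$$P_n(z,y)=\prod_{\pi\in\mathcal G/\mathcal H}w_0(z)\{y-\pi\bar m_n(z)\}.$$

The coefficients of this polynomial in $y$ are invariant under continuation and locally bounded, so they are entire. They satisfy a bound of the form (5.3), uniformly in $n$. Since $\varrho<2$, Cauchy's estimates for their Taylor coefficients give, for each fixed $j$,

$$\Big|\int x^jP_n(x,m_n')\,dF_n'-\int x^jP_n(x,m_n)f_n\,dx\Big|\le C_jd_n. \tag{5.4}$$

For each nontrivial coset put $\Lambda_{\pi,n}=\|m_n-\pi\bar m_n\|$. Then $\Lambda_{\pi,n}/\delta_n\to\infty$. We may assume that

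$$\frac{m_n-\bar m_n}{\delta_n}\to v_0,\qquad\frac{m_n-\pi\bar m_n}{\Lambda_{\pi,n}}\to v_\pi,\qquad\|v_\pi\|=1.$$

If $m_n$ is replaced by $m_n'$ in the numerators, the limits are $v_0+v_*$ and $v_\pi$. Divide (5.4) by $\delta_n\prod_\pi\Lambda_{\pi,n}$, which is at least $c\delta_n^\nu$, and let $n\to\infty$. We obtain

$$\int x^j\,(w_0v_*)\prod_\pi(w_0v_\pi)\,dF=0\qquad\text{for all }j\ge0.$$

Hence the continuous function $(w_0v_*)\prod_\pi(w_0v_\pi)$ vanishes on $I$. Near $x_0$ it is a product of nonzero holomorphic germs, a contradiction. ∎

### Three lemmas for Theorems 2 and 3

Let $F,F'$ be probability measures on a fixed compact interval in $(0,\infty)$, and let $F'$ have variance at least $c$. Let $(a,b)\ne(a',b')$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$. Assume that, for some $d\in(0,1)$ and all $j,k\ge0$,

$$\Big|\int x^j(ax^b)^k\,dF-\int x^j(a'x^{b'})^k\,dF'\Big|\le d\,C^{1+j+k^2}\sqrt{j!}. \tag{5.5}$$

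Put $\delta=|\log(a'/a)|+|b'-b|$. Then $a'x^{b'}=ax^be^{\delta\psi(x)}$, where $\psi(x)=\alpha+\beta\log x$ and $|\alpha|+|\beta|=1$. The variance bound gives $\int\psi^2dF'\ge c$. Define the entire functions

$$U(z)=\int x^z(dF-dF'),\qquad H(z)=\int x^z\psi\,dF'.$$

Both are $O(e^{C|z|})$. For $\lambda=j+bk$, (5.5) says that

$$U(\lambda)=\int x^\lambda(e^{k\delta\psi}-1)\,dF'+e_{jk},\qquad|e_{jk}|\le d\,C^{1+j+k^2}\sqrt{j!}. \tag{5.6}$$

For a reduced fraction $p/q$ with $q\ge1$, write $\eta=b-p/q$ and $\omega=q\eta$.

**Lemma 5.2**: If $|\omega|\le1$, then for every integer $N\ge0$,

$$\delta\le C^q|\eta|e^{-cN}+d\,C^{N+q^2}\sqrt{(N+2|p|+1)!}.$$

**Proof**: Note that $|p|\le Cq$. Expand $x^\omega$ at the midpoint of the interval. Its Taylor polynomial of degree $N$ has error at most $C|\omega|e^{-cN}$, and its coefficients in powers of $x$ are at most $C^{N+1}$. Since $U(i)=e_{i0}$ for integers $i\ge0$, the quantity $|U(j+\omega)|$ obeys the asserted bound for $j=|p|$ and $j=|p|+1$. By (5.6) at $(j-p,q)$, so does

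$$\Big|\int x^{j+\omega}(e^{q\delta\psi}-1)\,dF'\Big|.$$

There is an affine function $a_*(x)$ with bounded coefficients such that $a_*\psi\ge c\psi^2$ on the interval. Take $\pm(x-x_*)$ if $\psi$ has a zero $x_*$ there, and $\pm1$ otherwise. By the mean value theorem,

$$\int x^{|p|+\omega}a_*(x)(e^{q\delta\psi}-1)\,dF'\ge C^{-q}\delta\int\psi^2dF'.$$

The lemma follows. ∎

Now put $L=2\log(1/d)$ and $\ell=\log L$, and let $L$ be large. By Dirichlet's theorem we can choose $p/q$ with

$$q\le5\ell,\qquad|\eta|\le1/(4q\ell). \tag{5.7}$$

Put $D=\log(1/\delta)$. When $\eta\ne0$, put $E=\log(1/|\eta|)$ and $\zeta=\delta/|\eta|$.

The next lemma is the main step. It interpolates on the points $j+bk$ and compares two translations of them, in the manner of the interpolation estimates of transcendence theory (Masser, 1983).

**Lemma 5.3**: Suppose $\eta\ne0$ and $\zeta\le1$. For integers $1\le\mu\le\ell$ and $\ell^2\le K\le L/2$,

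$$\zeta\le C^{K\mu}\Big(\mu^{-K\mu/2}+\zeta^2+d\,e^{E+\max(K\ell/2,\ \mu E/q)}\Big). \tag{5.8}$$

**Proof**: Define

$$W_1(z)=U(z+1)H(z)-U(z)H(z+1),$$

$$W_2(z)=\frac{U(z+\omega)H(z)-U(z)H(z+\omega)}{\omega}-\frac\delta\eta H(z)H(z+\omega).$$

Both are entire, real on the real line, and bounded by $Ce^{C|z|}$. Let $W$ denote either one.

*Step 1: the nodes.* Consider the $S$ numbers $\lambda=j+|p|+bk$, for $(j,k)\in\mathcal T(K,\mu)$. They lie in $[-2K,2K]$. Each has the form $\lambda=z_0+k\eta$, with *center* $z_0=j+|p|+pk/q\in q^{-1}\mathbb Z$. By (5.7), $|k\eta|\le1/(4q)$. Hence the nodes are distinct, and they fall into clusters according to their centers.

Let $j_0$ be the least $j$ in a given cluster. Within this cluster we have $j\le j_0+C\ell$. The values of $k$ are congruent modulo $q$ and are at most $\mu(1-j_0/K)$. So the cluster has at most $1+(\mu/q)(1-j_0/K)$ nodes.

*Step 2: one cluster.* Put

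$$U_{z_0}(z)=\int x^z\big(e^{(z-z_0)\delta\psi/\eta}-1\big)dF'.$$

For $|z-z_0|\le3$,

$$U_{z_0}(z)=(z-z_0)\frac\delta\eta H(z)+O(C^K\zeta^2). \tag{5.9}$$

At a node $\lambda$ of the cluster, apply (5.6) to the index pairs $(j+|p|,k)$, $(j+|p|+1,k)$ and $(j+|p|-p,k+q)$. Up to the corresponding errors in (5.6), the values $U(\lambda)$, $U(\lambda+1)$ and $U(\lambda+\omega)$ equal $U_{z_0}(\lambda)$, $U_{z_0+1}(\lambda+1)$ and $U_{z_0}(\lambda+\omega)$.

Substitute these expressions in $W$. The main terms from (5.9) cancel identically. The remainders give a function that is holomorphic and $O(C^K\zeta^2)$ on $|z-z_0|\le1$. For $W_2$, this uses Cauchy's estimate to control the division by $\omega$.

Since $K\ge\ell^2$, the errors from (5.6) contribute at most $d\,C^Ke^{E+j_0\ell/2}$ at each node. Interpolate these contributions by a polynomial on the cluster. The nodes are at least $|\eta|$ apart, so on $|z-z_0|\le1$ this polynomial is bounded by

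$$d\,C^K\exp\{E+j_0\ell/2+(\mu E/q)(1-j_0/K)\}.$$

The exponent is affine in $j_0\in[0,K]$. Thus $W$ agrees on the cluster with a function $w_{z_0}$ that is holomorphic on $|z-z_0|\le1$ and bounded there by

$$\Xi=C^K\big(\zeta^2+d\,e^{E+\max(K\ell/2,\ \mu E/q)}\big).$$

*Step 3: all clusters.* Let $\Pi(z)=\prod_\lambda(z-\lambda)$, and let $\tilde W$ be the Lagrange interpolant of $W$ at all the nodes. For $|w|=3K$, the residue theorem gives

$$\tilde W(w)=\sum_{z_0}\frac1{2\pi i}\oint_{|z-z_0|=1/(2q)}\frac{\Pi(w)\,w_{z_0}(z)}{\Pi(z)(w-z)}\,dz .$$

Each contour stays at least $1/(4q)$ from every node. For fixed $k$, the nodes form a progression of step 1 with $n_k\le K+1$ terms. The product of their distances from a contour point is at least

$$\frac{(n_k-1)!}{4q\,2^{n_k}}\ge K^{n_k}C^{-K}.$$

Hence $|\Pi(w)/\Pi(z)|\le C^{K\mu}$. By the maximum principle, $|\tilde W|\le C^{K\mu}\Xi$ on $|w|\le3K$.

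Cauchy's estimate with radius $S$ gives $|W^{(S)}|\le C^{S+K}$ on $[-2K,2K]$. On this interval, therefore,

$$|W-\tilde W|\le C^{S+K}(4K)^S/S!\le C^{K\mu}\mu^{-K\mu/2}.$$

So $|W_1|$ and $|W_2|$ are bounded on $[0,7]$ by the right side of (5.8).

*Step 4: comparing the translations.* For real $w$ we have $H(w)=\{\alpha+\beta\bar t(w)\}\int x^wdF'$, where $\bar t(w)$ is the mean of $\log x$ under the law proportional to $x^wdF'$. On $[0,7]$ the function $\bar t$ is bounded, and its derivative, a variance, is at least $c$.

If $|\beta|$ is small, then $|H|\ge c$ on $[0,7]$. Otherwise $\alpha+\beta\bar t$ is monotone with slope bounded away from zero, so it moves away from zero on one side of $w=3.5$. In either case $|H|\ge c$ on $[0,3]$ or on $[4,7]$. Write this interval as $[w_*-1,w_*+2]$, and put $V=U/H$ there. Then

$$V(w+1)-V(w)=\frac{W_1(w)}{H(w)H(w+1)},\qquad\frac{V(w+\omega)-V(w)}\omega=\frac\delta\eta+\frac{W_2(w)}{H(w)H(w+\omega)}.$$

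Substitute these into the identity

$$\int_{w_*}^{w_*+1}\frac{V(w+\omega)-V(w)}\omega\,dw=\frac1\omega\int_{w_*}^{w_*+\omega}\{V(w+1)-V(w)\}\,dw .$$

This gives $\zeta\le C\max_{[0,7]}(|W_1|+|W_2|)$, and (5.8) follows. ∎

**Lemma 5.4**: Fix $\kappa,\epsilon>0$ with $\kappa+\epsilon<1/2$. Along any sequence with $L\to\infty$ and $D\le\kappa L$, eventually $\eta\ne0$ and $E<D$. If also $qL/E\to\infty$, then eventually $\epsilon qL/E<\ell$, and

$$D\ge E+(1-o(1))\,\frac{\epsilon^2qL^2}{\ell E}\log\frac{qL}E. \tag{5.10}$$

**Proof**: Lemma 5.2 with $N=\lfloor\sqrt L\rfloor$ gives $\delta\le|\eta|e^{-c\sqrt L}+e^{-L/2+o(L)}$. The last term is $o(\delta)$. Hence $\eta\ne0$ and $G:=D-E\ge c\sqrt L$. Note that $\zeta=e^{-G}$.

Put $\mu=\lfloor\min(\ell,\epsilon qL/E)\rfloor$, which tends to infinity. We claim that

$$G\ge(1-o(1))\,\epsilon L\mu\log\mu/\ell. \tag{5.11}$$

Otherwise, along a subsequence, $G\le\rho\,\epsilon L\mu\log\mu/\ell$ for some fixed $\rho\in(0,1)$. Take $K=\lfloor2G/(\rho\mu\log\mu)\rfloor$. Then $\ell^2\le K\le2\epsilon L/\ell$ and $K\mu=o(G)$. The right side of (5.8) is at most

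$$e^{-G/\rho+o(G)}+e^{-2G+o(G)}+e^{-L/2+E+\epsilon L+o(L)}.$$

Since $E+G\le\kappa L$, this is $o(e^{-G})$, a contradiction.

As $G\le L$, (5.11) eventually rules out $\mu=\lfloor\ell\rfloor$. So $\epsilon qL/E<\ell$ and $\mu\sim\epsilon qL/E$, and (5.11) becomes (5.10). ∎

### Proof of Theorem 2

We first check the setting of the lemmas, with $dF=f\,dx$ and with $d$ any small upper bound for the distance (2.2).

In (Log), take $(a,b)=(e^{\theta_1},\theta_2)$ and expand $e^{km_\theta}$ in powers of $m_\theta$. Then (5.5) follows from the inequality

$$\sum_{r\ge0}R^r/\sqrt{r!}\le\sqrt2\,e^{R^2}. \tag{5.12}$$

In (P), (5.5) is immediate. If $b>1$, we first interchange the two coordinates of $(X,m_\theta(X))$, and do the same in the primed model. This transposes the moment arrays and replaces $(a,b)$ by $(a^{-1/b},1/b)$, a bi-Lipschitz change. So we may assume $b\le1$. In all cases the variance condition holds for small $d$, because $f\ge c_0$ and the first two moments nearly agree.

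In (P), (5.7) now gives $1\le p\le q$ for large $L$, so $p/q$ has height $q$. The finitely many positive fractions of height below $h_*$ lie at a positive distance from $[b_0,b_1]$, and taking reciprocals preserves height. Hence $q\ge h_*$ for large $L$. Thus $q\ge h$ in both families.

Suppose that $D\le\rho\sqrt h\,\Psi(L)$ along a sequence with $L\to\infty$, for some fixed $\rho<1$. Then $D=o(L)$, so Lemma 5.4 applies with $\epsilon$ as close to $1/2$ as we wish. Since $E<D$, we have $\log(qL/E)\ge(\frac12-o(1))\log\ell$. By (5.10) and the inequality between arithmetic and geometric means,

$$D\ge E+(1-o(1))\frac{\epsilon^2h\,\Psi(L)^2}{E}\ge(2\epsilon-o(1))\sqrt h\,\Psi(L).$$

This is a contradiction when $2\epsilon>\rho$. Therefore, uniformly, $\delta\le\exp\{-(\sqrt h-o(1))\Psi(L)\}$.

Apply this with $d=n^{-1/2+\epsilon'}$. By (5.2), $\hat d$ exceeds this value with probability at most $8n^{-\epsilon'}$. This is negligible, because $\Theta$ is bounded and $\Psi_n=o(\log n)$. Letting $\epsilon'\downarrow0$ finishes the proof. ∎

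### Proof of Theorem 3

As above we may assume $b\le1$, since $\gamma(1/b)=\gamma(b)$. If $b=p/q$, Lemma 5.2 with $\eta=0$ and $N=0$ gives $\delta\le Cd$.

Let $b$ be irrational, put $\gamma=\gamma(b)$, and fix $0<\kappa<1/(2+2\sqrt\gamma)$. Choose $\epsilon$ with $\kappa\sqrt\gamma<\epsilon<1/2-\kappa$. Suppose that $D\le\kappa L$ along a sequence with $L\to\infty$. The fractions in (5.7) tend to $b$, so $q\to\infty$. Since $E<\kappa L$, Lemma 5.4 applies in full, and (5.10) gives

$$\kappa^2\ell\ge(1-o(1))\,\epsilon^2q\log q .$$

The lemma also gives $E>\epsilon L/\ell$. By (2.3),

$$(1-o(1))\ell\le\log E\le(\gamma+o(1))\,q\log q.$$

Together these imply $\kappa^2\gamma\ge\epsilon^2$, a contradiction. Hence $\delta\le Cd^{2\kappa}$, with $C$ depending on $b$ and $\kappa$. Now use (5.2) and Jensen's inequality. ∎

### Two tools for the lower bounds

The first tool is the two-constants theorem (Ransford, 1995, Section 4.3), in the following form. Fix a plane domain, a closed segment $\Gamma$ in it, and a compact subset $\mathcal K$. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic $u$ on the domain satisfies

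$$\max_{\mathcal K}|u|\le C(\sup|u|)^{1-\vartheta}\,\|u\|_{L^2(\Gamma)}^\vartheta. \tag{5.13}$$

The usual statement has $\max_\Gamma|u|$ on the right. The $L^2$ form follows because $|u'|\le C\sup|u|$ on $\Gamma$.

The second tool produces the alternative density.

**Lemma 5.5**: Let $\mathcal Q$ be a finite-dimensional space of smooth real functions on $I$ that contains the constants. Let $\mathcal L$ be a linear functional on $\mathcal Q$ with $\mathcal L(1)=0$. Suppose that $\|u\|_{C^s}\le B_1\|u\|_2$ and $|\mathcal L(u)|\le B_2\|u\|_2$ on $\mathcal Q$. If $B_1B_2\le\min(f_0-c_0,\ B-f_0)$, then some $f\in\mathcal F$ satisfies

$$\int uf=\int uf_0+\mathcal L(u)\qquad\text{for all }u\in\mathcal Q.$$

**Proof**: Let $u_*\in\mathcal Q$ represent $\mathcal L$ in $L^2(I)$. Then $\int u_*=0$ and $\|u_*\|_{C^s}\le B_1B_2$. Take $f=f_0+u_*$. ∎

### Proof of Theorem 4

Choose $l$ distinct branches of $g$ at a point of $I$. For $\theta^*$ outside finitely many proper subspaces of $\mathbb R^J$, the corresponding branches $\phi_1,\dots,\phi_l$ of $\phi=m_{\theta^*}$ are distinct. Fix such a $\theta^*$. Also fix a small closed disc $\Delta$ on which these branches are holomorphic and take pairwise different values.

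Let $N=\lceil2\log n/\log\log n\rceil$. Consider real polynomials $Q(x,v)$ of degree at most $N$ in $x$ and less than $l$ in $v$. Let $\|Q\|$ be the sum of the absolute values of the coefficients, and put $u(x)=Q(x,\phi(x))$.

The function $u$ continues to each $Q(z,\phi_i(z))$ along a fixed finite chain of discs, and it is bounded by $C^N\|Q\|$ along the way. Repeated use of (5.13) gives, for some fixed $\vartheta>0$,

$$\max_i\max_{z\in\Delta}|Q(z,\phi_i(z))|\le C^N\|Q\|^{1-\vartheta}\|u\|_2^\vartheta .$$

Lagrange interpolation in $v$ and Cauchy's estimates in $z$ bound $\|Q\|$ by $C^N$ times the left side. Hence

$$\|Q\|\le C^N\|u\|_2. \tag{5.14}$$

In particular, $u$ determines $Q$. Let $\mathcal Q$ be the space of these functions $u$. Fix a coordinate $i\le J$, and for $0<\zeta\le1$ define

$$\mathcal L(u)=\int\{Q(x,\phi+\zeta g_i)-Q(x,\phi)\}f_0\,dx.$$

By (5.14) we can take $B_1=C^N$ and $B_2=C^N\zeta$. So Lemma 5.5 supplies a density $f\in\mathcal F$ when $\zeta=C_2^{-N}$, for a large constant $C_2$.

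Put $\eta=c_1n^{-1/(2l)}$ and $\theta=\eta\theta^*$. Obtain $\theta'$ by adding $\eta\zeta$ to the $i$th coordinate of $\theta$. Both lie in $\Theta$ for large $n$. The arrays $M(\theta,f)$ and $M(\theta',f_0)$ agree when $j\le N$ and $k<l$. All other entries differ by at most $C^{j+k}\eta^k$. By (5.1),

$$\chi\le C\eta^l+C^N/\sqrt{N!}.$$

For small $c_1$ and large $n$, this is at most $n^{-1/2}$. The $i$th coordinates differ by $\eta C_2^{-N}$, and the two-point bound proves the theorem. ∎

For Theorems 5 and 6, the number of branches used must be allowed to grow. Write $t=\log x$.

**Lemma 5.6**: Let $I\subset(0,\infty)$, let $q,K,\mu$ be positive integers, and let $S=|\mathcal T(K,\mu)|$. Put $\zeta=(q\mu)^{-S}C_3^{-K\mu}$, where $C_3$ is a large constant independent of $q,K,\mu$. Then some $f\in\mathcal F$ satisfies

$$\int x^{j/q}\,t^rf\,dx=\int x^{j/q}\{(1+\zeta)t\}^rf_0\,dx\qquad\text{for all }(j,r)\in\mathcal T(K,\mu).$$

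**Proof**: Let $\mathcal Q$ consist of the functions $u(t)=Q(t,t)$, where $Q(t,v)=\sum_{\mathcal T}c_{jr}e^{jt/q}v^r$. The functions $e^{jt/q}t^r$ are linearly independent, so $u$ determines $Q$. Write $\mathcal M(\rho)=\max_{|t|\le\rho}|u(t)|$, with $t$ complex, and put $\Lambda=K/q$.

We need the following growth bound, which is essentially due to Tijdeman (1971):

$$\mathcal M(\rho)\le S\rho^Se^{\Lambda(\rho+1)}\mathcal M(1),\qquad\rho\ge1. \tag{5.15}$$

To prove it, list the frequencies $j/q$, with multiplicity, as $\lambda_0,\dots,\lambda_{S-1}$. Newton's interpolation formula gives

$$u(t)=\sum_{k<S}\mathsf e_k(t)\,\Big[\prod_{r<k}(\partial-\lambda_r)u\Big](0),$$

where $\mathsf e_k(t)$ is the divided difference of $\lambda\mapsto e^{\lambda t}$ at $\lambda_0,\dots,\lambda_k$. We have $|\mathsf e_k(t)|\le|t|^ke^{\Lambda|t|}/k!$. By Cauchy's estimates, the bracket is at most $k!\,e^\Lambda\mathcal M(1)$ in absolute value. This proves (5.15).

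Fix $\rho_0\ge1$ with $\log I\subset(-\rho_0,\rho_0)$. By (5.15), $\mathcal M(2\rho_0)\le C^{K\mu}\mathcal M(\rho_0)$. Together with (5.13), this gives

$$\mathcal M(\rho_0)\le C^{K\mu}\|u\|_2. \tag{5.16}$$

Hence we can take $B_1=C^{K\mu}$ in Lemma 5.5.

For $t\in\log I$, the polynomial $Q(t,\cdot)$ has degree at most $\mu$, and

$$Q(t,\ t+2\pi iqk)=u(t+2\pi iqk),\qquad k=0,\dots,\mu.$$

By Lagrange interpolation, (5.15) and (5.16), for $|v-t|\le2$,

$$|Q(t,v)|\le C^\mu\mathcal M(\rho_0+2\pi q\mu)\le(q\mu)^SC^{K\mu}\|u\|_2 .$$

By Cauchy's estimate, the functional $\mathcal L(u)=\int\{Q(t,(1+\zeta)t)-Q(t,t)\}f_0\,dx$ therefore admits $B_2=\zeta(q\mu)^SC^{K\mu}$. Lemma 5.5 applies when $C_3$ is large. ∎

### Proof of Theorem 5

From here on, $L=\log n$ and $\ell=\log L$.

In (P), take a fraction $p/q$ of height $h$ and a small $\eta\ne0$, and put $E=\log(1/|\eta|)$. With $\zeta$ and $f$ from Lemma 5.6, compare

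$$\big((a,\ p/q+\eta),\ f\big)\quad\text{and}\quad\big((a,\ p/q+\eta(1+\zeta)),\ f_0\big). \tag{5.17}$$

Put $j'=qj+pk$, so that $j'\le h(j+k)$. The two moments of index $(j,k)$ are

$$a^k\int x^{j'/q}e^{k\eta t}f\,dx\quad\text{and}\quad a^k\int x^{j'/q}e^{k\eta(1+\zeta)t}f_0\,dx.$$

Expand the exponentials. The terms of order $r\le\mu(1-j'/K)$ agree. Hence

$$|M_{jk}-M'_{jk}|\le C^{j+k}|\eta|^{\mu(1-j'/K)}\le e^{-\mu E}\big(Ce^{\mu Eh/K}\big)^{j+k}. \tag{5.18}$$

This also holds when $j'>K$, since the power of $|\eta|$ is then at least 1.

In (Log), take $q=h=1$ and compare $((0,\eta),f)$ with $((0,\eta(1+\zeta)),f_0)$. The moments agree on $\mathcal T(K,\mu)$ and differ by at most $C^{j+k}|\eta|^k$ elsewhere. So (5.18) holds again, with $j'=j$.

Fix $\epsilon>0$ and choose

$$\mu=\Big\lceil\frac{(1+\epsilon)L}{2E}\Big\rceil,\qquad K=\Big\lceil\frac{2(1+\epsilon)\mu Eh}{\ell}\Big\rceil. \tag{5.19}$$

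By (5.1), (5.12) and (5.18),

$$\chi\le C\exp\{-(1+\epsilon)L/2+CL^{1/(1+\epsilon)}\}=o(n^{-1/2}).$$

The parameters differ by $\delta=|\eta|\zeta$, and

$$\log(1/\delta)\le E+(K/2+1)(\mu+1)\log(q\mu)+CK\mu. \tag{5.20}$$

Now take $E=\sqrt h\,\Psi_n/2$. In (P), take $p/q\in[b_0,b_1]$ of height $h_*$, and choose the sign of $\eta$ so that both exponents in (5.17) lie in $[b_0,b_1]$. Then

$$\mu\sim\frac{(1+\epsilon)L}{2E},\qquad K\sim\frac{(1+\epsilon)^2hL}{\ell},\qquad\log(q\mu)\sim\tfrac12\log\ell.$$

The right side of (5.20) is therefore

$$E+\{(1+\epsilon)^3+o(1)\}\frac{h\Psi_n^2}{4E}=\frac{1+(1+\epsilon)^3+o(1)}2\,\sqrt h\,\Psi_n .$$

Apply the two-point bound and let $\epsilon\downarrow0$. ∎

### Proof of Theorem 6

By (5.1), a pair in (3.1) has $d\le4n^{-1/2}$. Both "if" statements follow from the inequalities $\delta\le Cd$ and $\delta\le Cd^{2\kappa}$ in the proof of Theorem 3.

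For the converse in (i), let $b$ be irrational. Consider the Hilbert space of real arrays with norm

$$\|M\|^2=\sum_{j,k}v_{jk}M_{jk}^2,\qquad v_{jk}=\frac{(2C_1)^{2(j+k)}}{j!\,k!}.$$

By (5.1), $\chi\le C\|M-M'\|$. Extend $M(\theta,\cdot)$ linearly to smooth functions $u$ on $I$.

We claim that the arrays $M(\theta,u)$ are dense. If $(c_{jk})$ is orthogonal to all of them, then the entire function $P(x,y)=\sum v_{jk}c_{jk}x^jy^k$ vanishes on the graph of $ax^b$ over $I$. Continuation around $x=0$ gives $P(x,ax^be^{2\pi ibk})=0$ for all $x\in I$ and all integers $k$. Since $b$ is irrational, these values of $y$ are dense in a circle. Hence $P\equiv0$, which proves the claim.

Given $\epsilon>0$, choose a smooth $u$ with $\|\partial_bM(\theta,f_0)-M(\theta,u)\|\le\epsilon$. The $(0,0)$ entry shows that $|\int u|\le\epsilon$. After subtracting a multiple of $f_0$, we have $\int u=0$, and the error is at most $C\epsilon$.

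For small $\delta$ we have $f_0+\delta u\in\mathcal F$. The pairs $(\theta,f_0+\delta u)$ and $((a,b+\delta),f_0)$ satisfy $\chi\le C\epsilon\delta+O(\delta^2)$. So $\Omega_n(\theta)\ge c/(\epsilon\sqrt n)$ for large $n$. Since $\epsilon$ is arbitrary, $\sqrt n\,\Omega_n(\theta)\to\infty$.

For the converse in (ii), let $\gamma(b)=\infty$ and fix $\kappa>0$. Choose fractions $p/q\to b$, of heights $h$, such that $\eta=b-p/q$ and $E=\log(1/|\eta|)$ satisfy $\log E/(h\log h)\to\infty$. Take $n=\lceil e^{E/\kappa}\rceil$, and use (5.17) and (5.19) with $\epsilon=1$. The constants in (5.18) and (5.20) are uniform, because $p/q$ stays bounded.

Now $\mu=O(1)$, $K=O(hL/\ell)$ and $\ell\sim\log E$. By (5.20),

$$\log(1/\delta)\le\kappa L+O(Lh\log h/\ell)=(\kappa+o(1))L .$$

The first parameter in (5.17) is $\theta$ itself, and the second lies in $\Theta$ for large $n$. So $\Omega_n(\theta)\ge n^{-\kappa-o(1)}$ along this sequence. Since $\kappa$ is arbitrary, no polynomial bound holds. ∎
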